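# Nearly optimal index-based treatment rules in polynomial time for monotone treatment effects and normal covariates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Single-index models; Treatment effect modifier; Model misspecification; Approximation scheme

## Abstract

An index model for a randomized trial is only an approximation, and finding the index that gives the best treatment decisions is computationally hard in general. We show that a qualitative restriction makes the problem tractable. We consider two treatments, a bounded outcome, and normal covariates whose known covariance matrix has bounded condition number. The treatment effect is assumed monotone in each covariate, in unknown directions. It need not be smooth or have any index structure, and the main effect is unspecified. For fixed $r$ and $\eta>0$, we construct a rule whose gain over random allocation is at least $1-\eta$ times that of the best rule based on $r$ indices, less $\varepsilon$. The sample size and running time are polynomial in the number of covariates and in $1/\varepsilon$. The rule is randomized, and consults one additional index for at most a fraction $\eta$ of patients. We also show that every stationary point of a smoothed value criterion gives a single index within a dimension-free factor of the best. For nonnegatively correlated covariates, we find the sharp order of the loss from using the least squares composite.

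## 1. Introduction

Trials that record many baseline characteristics are often analyzed in the hope of finding one score that tells who should receive which treatment. Petkova et al. (2016) built such a score from linear models. Park et al. (2020) gave each treatment its own nonparametric link on a common index, in a *single-index model with multiple-links* (SIMML). They studied this model as a projection of a truth that need not satisfy it. Related models for the treatment contrast appear in Song et al. (2017), Park et al. (2021) and Liang and Yu (2022). This work leaves open a question that matters for decisions. When the model is wrong, can one compute a rule nearly as good as that of the best index?

Without further assumptions the answer appears to be no. Maximizing the empirical value over linear rules has small regret (Kitagawa and Tetenov, 2018), but is an integer program. With $p$ normal covariates, additive error $\varepsilon$ relative to the best linear rule is attainable in time $p^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008). Statistical query and cryptographic lower bounds indicate that polynomial time is impossible (Diakonikolas et al., 2020, 2023). Their hard instances cannot be told from pure noise, so they also exclude recovering any fixed fraction of the best gain. Polynomial-time methods can approximate the smallest *loss* within a factor (Daniely, 2015; Wang et al., 2025). But when most of the variation in outcome is unexplained, as is usual in a trial, such a guarantee allows a rule with no gain at all.

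We assume that each covariate moves the treatment effect in one direction. This is a large nonparametric class, and optimizing over all monotone rules gives rates that deteriorate with $p$ (Kitagawa et al., 2021). For monotone Boolean functions, Blum et al. (1998) obtained a predictive advantage of order $p^{-1/2}$. Benjamini et al. (1999) characterized when such a function correlates with some weighted majority. Neither result gives a rule that comes within a factor $1-\eta$ of the best index.

Our main result gives such a rule in polynomial time, for two arms, a bounded outcome and well-conditioned normal covariates. The comparison is with all rules based on a fixed number of indices, with arbitrary measurable links. Gain is measured from random allocation, up to an additive tolerance $\varepsilon$, and our rule may use one extra index. To our knowledge, this is the first polynomial-time approximation scheme for the gain under a monotone treatment effect.

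The method has two stages. The first finds a screening index and down-weights patients with extreme scores. Localization followed by polynomial approximation was used by Daniely (2015), and Gaussian rejection sampling by Diakonikolas et al. (2018). Here monotonicity makes the localization work even when no rule predicts well. The second stage guesses the gradient of the criterion at its unknown optimum, an idea from Arora et al. (1999). The central step is to show that a random complex normal guess succeeds with inverse polynomial probability.

## 2. Index-based treatment rules

Let $X\in\mathbb R^p$ be the covariates, and let $T\in\{1,2\}$ be assigned independently of $X$ with known probabilities $\pi_1,\pi_2>0$. Larger outcomes $Y$ are preferred. Write $m_t(x)=\mathbb E(Y\mid T=t,X=x)$ and

$$U=Y\{I(T=2)/\pi_2-I(T=1)/\pi_1\},\qquad \tau(x)=m_2(x)-m_1(x)=\mathbb E(U\mid X=x).$$

A *rule* is a measurable function $h:\mathbb R^p\to[-1,1]$. It assigns treatment 2 with probability $\{1+h(x)\}/2$. Its value exceeds that of a fair coin by $A(h)/2$, where

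$$A(h)=\mathbb E\{\tau(X)h(X)\}. \tag{1}$$

We call $A(h)$ the *advantage* of $h$.

For an index $\alpha^\top X$, the SIMML links are $g_t(u)=\mathbb E\{m_t(X)\mid\alpha^\top X=u\}$. Choosing the treatment with the larger link is the best use of that index, and has advantage

$$A_\alpha=\mathbb E\,|g_2(\alpha^\top X)-g_1(\alpha^\top X)|.$$

An *$r$-index rule* depends on $x$ only through $r$ linear combinations, where $1\le r\le p$. Our benchmark is

$$A_r^*=\sup\{A(h): h\text{ is an }r\text{-index rule}\}. \tag{2}$$

Thus $A_1^*=\sup_\alpha A_\alpha$ bounds the advantage of every SIMML rule, however it is fitted. Likewise $A_2^*$ covers models with a separate index for each arm.

## 3. Estimation

Suppose that $X\sim\mathcal N(0,\Sigma)$. We label an index by its covariance with $X$: for $v\in\mathbb R^p$, put

$$Z_v=v^\top\Sigma^{-1}X,\qquad \|v\|_*^2=v^\top\Sigma^{-1}v.$$

When $\|v\|_*<1$, put $\lambda_v=(1-\|v\|_*^2)^{1/2}$. Steps 1, 2 and 4 below use independent samples. The tuning parameters $s,\mathcal H,L,\theta,\rho,k,N$ are chosen in Appendix B.1.

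**Step 1 (screening index).** With $\Phi$ the standard normal distribution function, define the smoothed advantage

$$W(d)=\mathbb E\big[U\{2\Phi(Z_d/\lambda_d)-1\}\big],\qquad \|d\|\le s. \tag{3}$$

Call $d$ *stationary* if $(v-d)^\top\nabla W(d)\le0$ for all $\|v\|\le s$. Find an approximately stationary point $d$ of the sample version of (3).

**Step 2 (thinning).** Retain each new observation with probability

$$\chi_d(X)=\exp\{-Z_d^2/(2\lambda_d^2)\}.$$

Then $\mathbb E\chi_d=\lambda_d$, and the retained covariates are distributed as $X'\sim\mathcal N(0,\Psi)$, where $\Psi=\Sigma-dd^\top$. Define the entire function

$$B(z)=\mathbb E\big[\tau(X')\exp(z^\top\Psi^{-1}X'-z^\top\Psi^{-1}z/2)\big],\qquad z\in\mathbb C^p. \tag{4}$$

For real $z$ it equals $\mathbb E\tau(X'+z)$. Its derivatives at zero are means of $U$ times Hermite polynomials. Estimate those of order at most $k+1$ by averages over the retained observations.

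**Step 3 (candidate rules).** Let $\mathcal H$ be a finite set of trigonometric polynomials $\psi(z)=\sum_\omega c_\omega e^{i\omega^\top z}$ from $\mathbb R^r$ to $[-1,1]$. For $V$ in

$$\mathcal E=\{V\in\mathbb R^{p\times r}:V^\top\Psi^{-1}V\preceq I_r\},$$

define the $r$-index rule

$$h_{\psi,V}(x)=\mathbb E\,\psi\{V^\top\Psi^{-1}x+(I_r-V^\top\Psi^{-1}V)^{1/2}G\},\qquad G\sim\mathcal N(0,I_r).$$

Its advantage among retained patients is

$$F_\psi(V)=\sum_\omega c_\omega e^{-\|\omega\|^2/2}B(iV\omega). \tag{5}$$

This formula defines $F_\psi$ for all complex matrices. Put $q_j=|d_j|/s+\varepsilon/\sqrt p$ and $\|M\|_q=\sum_{j,l}q_j|M_{jl}|$. Let $\Pi$ be the Frobenius-norm projection onto the convex set

$$\mathcal K=\{M\in\mathbb R^{p\times r}:\ |M_{jl}|\le Lq_j,\ \ \|M\|_F^2\le r,\ \ \|M-V\|_q\le r/L\text{ for some }V\in\mathcal E\}.$$

Let $\hat P_\psi$ be the estimated Taylor polynomial of degree $k$ of $\nabla F_\psi$ at zero. For every $\psi\in\mathcal H$ and every $\Lambda\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ not exceeding 4, repeat the following $N$ times. Draw a $p\times r$ matrix $\Xi$ whose independent columns are distributed as

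$$\xi=(\xi_1+i\xi_2)/\sqrt2,\qquad \xi_1,\xi_2\text{ independent }\mathcal N(0,\Psi). \tag{6}$$

Compute

$$M=\Pi\{\operatorname{Re}\hat P_\psi(\rho\,\Xi)/(\theta\Lambda)\}, \tag{7}$$

take $V\in\mathcal E$ with $\|M-V\|_q\le r/L$, and record the rule

$$\chi_d\,h_{\psi,V}+(1-\chi_d)\operatorname{sign}Z_d. \tag{8}$$

**Step 4 (validation).** Among the recorded rules and the two constant rules, return the rule $\hat h$ with the largest sample mean of $Uh(X)$.

We count arithmetic operations, evaluations of standard functions and random draws at unit cost. The projection is a semidefinite program. Inverse polynomial accuracy suffices for it, and we suppress this numerical error.

## 4. Theory

The following conditions are used throughout.

**Assumption 1.** $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known and $\kappa^{-2}I\preceq\Sigma\preceq I$.

**Assumption 2.** The outcome is bounded, and is scaled so that $|U|\le1$.

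**Assumption 3.** For each $j$, the function $\tau$ is either nondecreasing in $x_j$ throughout $\mathbb R^p$ or nonincreasing in $x_j$ throughout $\mathbb R^p$.

Assumption 3 concerns only the contrast, so $m_1$ and $m_2$ need not be monotone. The first theorem is our main result. The second describes what Step 1 achieves alone.

**Theorem 1** (*Approximation scheme*). *Fix $\kappa\ge1$, $r\ge1$ and $0<\eta<1$. There is a constant $C=C(\kappa,r,\eta)$ such that, for all $p\ge r$ and $0<\varepsilon\le1/2$, the procedure of Section 3 can be tuned to have the following property under Assumptions 1 to 3. It uses at most $(p/\varepsilon)^C$ observations and operations, and with probability at least $0.9$,*

$$A(\hat h)\ge(1-\eta)A_r^*-\varepsilon.$$

*The rule $\hat h$ is constant, or has the form (8) with $\mathbb E(1-\chi_d)\le\eta$. The directions in Assumption 3 need not be known.*

The exponent $C$ does not depend on the size of the treatment effect. In particular, the procedure has small relative error in time polynomial in $p$ even when $A_r^*$ is a negative power of $p$.

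The gain over the better single treatment is $\{A(h)-|\mathbb E\tau|\}/2$. If $A_r^*\ge(1+c)|\mathbb E\tau|$, Theorem 1 also holds for this gain, with $\eta$ replaced by $(1+1/c)\eta$.

**Theorem 2** (*One index from local optimization*). *Let Assumptions 1 to 3 hold and $s=1/(2\kappa)$.*

*(a) If $d$ is any stationary point of (3) and $\alpha=\Sigma^{-1}d$, then for every $r$,*

$$A_\alpha\ge\frac{A_r^*}{3+\pi\kappa\sqrt r}.$$

*(b) Suppose that the directions in Assumption 3 are known. From $n\ge2p$ observations, a linear threshold rule $\tilde h$ can be computed in expected polynomial time such that, for every $r$,*

$$\mathbb E A(\tilde h)\ge\frac{A_r^*}{3+\pi\kappa\sqrt r}-C(\kappa)\sqrt{p/n}.$$

Park et al. (2020) compared nonparametric and linear composites empirically. Let $\beta=\Sigma^{-1}\mathbb E(UX)$ be the difference between the least squares slopes of the two arms. The last theorem bounds how much any other index can improve on $\beta^\top X$, when both are used with their best rules.

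**Theorem 3** (*The linear composite*). *Let Assumptions 1 to 3 hold, let $\Sigma$ have nonnegative entries, and let $\beta\ne0$. Then*

$$A_1^*\le8\kappa A_\beta\{\log(e/A_\beta)\}^{1/4}.$$

*The logarithmic factor has the best possible order as $A_\beta\to0$, even for $p=2$ and $\Sigma=I$.*

All proofs are in the Appendix.

## 5. Illustrations

Both examples have $p=2$, $\Sigma=I$ and equal allocation.

### 5.1. The least squares SIMML index

Let $Y=\{2\operatorname{sign}X_2+(-1)^T\operatorname{sign}X_1\}/6$. For a unit vector $\alpha$, the variance explained by the two links, averaged over arms, is proportional to

$$4\arcsin(\alpha_2^2)+\arcsin(\alpha_1^2).$$

It is largest at $\alpha=(0,\pm1)^\top$, where $A_\alpha=0$, although $A_1^*=1/3$. So the profile least squares target has no guarantee like that of Theorem 2, even under our assumptions.

### 5.2. A rare group of responders

Let $t\ge4$, $\delta=1-\Phi(t)$ and

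$$\tau(x)=\delta\sqrt t\,\operatorname{sign}x_1+\tfrac12I(x_2>t).$$

With $\phi=\Phi'$, we have $\beta=(\delta\sqrt{2t/\pi},\,\phi(t)/2)^\top$. Since $\phi(t)\ge t\delta$, the correlation $w_1$ of $\beta^\top X$ with $X_1$ is at most $2/\sqrt t$. Hence

$$A_\beta\le\delta\sqrt t\,(2/\pi)\arcsin w_1+\delta/2\le3\delta,\qquad A_1^*\ge A(\operatorname{sign}x_1)=\delta\sqrt t. \tag{9}$$

The rare responders have enough leverage to pull the linear composite away from the more useful covariate.

## 6. Discussion

Under Assumptions 1 to 3, an index model need not be correct for its best rule to be efficiently approximable. Theorem 2 is the more practical result: it needs only local optimization, returns one threshold rule, and has statistical error of order $\sqrt{p/n}$. Theorem 1 establishes what is possible in polynomial time, but its exponent grows rapidly as $\eta$ decreases. We do not know whether this growth, or the extra index, is necessary.

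Monotonicity survives increasing transformations of the individual covariates. The results therefore apply to Gaussian copulas with known continuous margins, with indices linear in the normal scores. Discrete covariates and more than two treatments are not covered.

## Appendix A. Auxiliary results

By changing the signs of some covariates, we may assume that $\tau$ is nondecreasing. The procedure of Section 3 is equivariant under these changes, so it does not need the signs. Inequalities and absolute values of vectors are coordinatewise. Note that $\|v\|\le\|v\|_*\le\kappa\|v\|$.

Convolution with a narrow normal density preserves monotonicity and the bound $|\tau|\le1$. We prove the lemmas for such smooth $\tau$. They pass to the limit by dominated convergence and Fatou's lemma.

We use three standard facts about $X\sim\mathcal N(0,\Psi)$. Let $\tilde X$ be an independent copy of $X$, and put $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\tilde X)$ for $0\le\rho\le1$. Then

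$$\mathbb E|f(X)-\mathbb Ef(X)|\le\tfrac\pi2\,\mathbb E|\nabla f(X)^\top\tilde X| \tag{A.1}$$

(Pisier, 1986), and

$$\|T_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}} \tag{A.2}$$

(Nelson, 1973). Finally, let $f\in L^2$ have Hermite components $f_l$, so that $T_\rho f=\sum_l\rho^lf_l$. Let $H$ be the transform (4) with $f$ in place of $\tau$. For $\xi$ as in (6),

$$\mathbb E|H(\rho\xi)-H(0)|^2=\sum_{l\ge1}\rho^{2l}\|f_l\|_{L^2}^2 \tag{A.3}$$

(Bargmann, 1961).

For $\|d\|_*\le1/2$, write $b(d)=\sqrt{\pi/2}\,\nabla W(d)$, and let $X'\sim\mathcal N(0,\Sigma-dd^\top)$.

**Lemma A.1.** *(a) $b(d)=\nabla B(0)=\mathbb E\nabla\tau(X')\ge0$.*

*(b) Let $s\le1/(2\kappa)$, and let $\mathcal D$ be the ball of radius $s$ or its nonnegative part. From $n\ge p$ observations one can compute, in expected polynomial time, a point $\hat d\in\mathcal D$ with*

$$\mathbb E\{s\|b(\hat d)\|-\hat d^\top b(\hat d)\}\le C(\kappa)\sqrt{p/n}.$$

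**Proof.** Differentiating (3) gives

$$v^\top\nabla W(d)=2\,\mathbb E\big[U\phi(Z_d/\lambda_d)\{Z_v/\lambda_d+Z_d\,v^\top\Sigma^{-1}d/\lambda_d^3\}\big]. \tag{A.4}$$

Replace $U$ by $\tau(X)$ and integrate the term in $Z_v$ by parts. The derivative of $\phi$ cancels the second term, leaving $2\lambda_d^{-1}\mathbb E[\phi(Z_d/\lambda_d)\,v^\top\nabla\tau]$. This proves (a).

Consider the integrand of (A.4) on $\|d\|\le s$, $\|v\|\le1$. Its derivative in a unit direction $(\dot d,\dot v)$ is bounded by $C(1+|Z_{\dot d}|)(1+|Z_v|)+C|Z_{\dot v}|$. So it is Lipschitz in $(d,v)$ for the subexponential norm. Bernstein's inequality and chaining in dimension $2p$ give, for the sample version $\hat W$,

$$\mathbb E\sup_{d\in\mathcal D}\|\nabla\hat W(d)-\nabla W(d)\|\le C(\sqrt{p/n}+p/n).$$

The Hessian of $\hat W$ has norm at most $C_n=C(1+n^{-1}\sum_i\|X_i\|^2)$. If $\max_{v\in\mathcal D}(v-d)^\top\nabla\hat W(d)>n^{-1/2}$, a suitable step toward the maximizing $v$ raises $\hat W$ by at least $c/(nC_n)$. Since $|\hat W|\le1$, there can be only $O(nC_n)$ such steps. The final point satisfies (b), because $b\ge0$ implies $\max_{v\in\mathcal D}v^\top b=s\|b\|$. □

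**Lemma A.2.** *Let $d\ge0$, $\varrho=\|d\|_*\in(0,1/2]$ and $a=A_{\Sigma^{-1}d}$. Then $\mathbb E(\tau\mid Z_d)$ is nondecreasing in $Z_d$, and:*

*(a) $d^\top b(d)\le a$;*

*(b) $A_r^*\le3a+(\pi/2)\sqrt r\,\|b(d)\|$;*

*(c) $\mathbb E[\tau\,(1-\chi_d)(h-\operatorname{sign}Z_d)]\le4\varrho^2A_r^*$ for every $r$-index rule $h$;*

*(d) $|\mathbb E\tau(X'+td)|\le2e^{t^2/2}a$ for all real $t$.*

**Proof.** Put $w=d/\varrho$, $Z=Z_w$ and $\lambda=\lambda_d$. Write $X=Zw+X^\circ$, where $Z$ is standard normal and independent of $X^\circ$. We may take $X'=\lambda Zw+X^\circ$. The function $g(z)=\mathbb E\tau(zw+X^\circ)$ is nondecreasing, and $\mathbb E|g(Z)|=a$.

For $0\le t\le1$, the difference $\tau(X)-\tau(tZw+X^\circ)$ has the sign of $Z$. Also $\mathbb E\{g(tZ)\operatorname{sign}Z\}\ge0$. Therefore

$$\mathbb E|\tau(X)-\tau(tZw+X^\circ)|=\mathbb E[\{g(Z)-g(tZ)\}\operatorname{sign}Z]\le a. \tag{A.5}$$

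(a) Integration by parts and a change of variable give

$$d^\top b(d)=\varrho\,\mathbb Eg'(\lambda Z)=\varrho\lambda^{-3}\,\mathbb E\big[g(Z)Ze^{-\varrho^2Z^2/(2\lambda^2)}\big]\le e^{-1/2}\lambda^{-2}a\le a.$$

(b) An $r$-index rule $h$ is a function of $S=V^\top\Sigma^{-1}X$ for some $V$ with $V^\top\Sigma^{-1}V=I_r$. Write $X'=JX$, where the matrix $J$ is a contraction for $\|\cdot\|_*$. Put $f(S)=\mathbb E\{\tau(X')\mid S\}$. By (A.5), $A(h)\le a+\mathbb E|f|$ and $|\mathbb Ef|\le|\mathbb E\tau|+a\le2a$. By (A.1) and $\nabla\tau\ge0$, with $G\sim\mathcal N(0,I_r)$ independent of $X$,

$$\mathbb E|f-\mathbb Ef|\le\tfrac\pi2\,\mathbb E|\nabla\tau(X')^\top JVG|\le\tfrac\pi2\,b(d)^\top\mathbb E|JVG|\le\tfrac\pi2\sqrt r\,\|b(d)\|.$$

(c) Put $\tau_0=\tau(X^\circ)$. Since $(\tau-\tau_0)(h-\operatorname{sign}Z)\le0$, replacing $\tau$ by $\tau_0$ can only increase the expectation. For fixed $z$, the function $h_z(X)=\{h(zw+X^\circ)-\operatorname{sign}z\}/2$ is an $r$-index rule. So (A.5) gives $\mathbb E(\tau_0h_z)\le A_r^*+a\le2A_r^*$. Now condition on $Z$ and use $\mathbb E(1-\chi_d)=1-\lambda\le\varrho^2$.

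(d) The expectation equals $\mathbb Eg(\lambda Z+t\varrho)$. The density of $\mathcal N(t\varrho,\lambda^2)$ is at most $\lambda^{-1}e^{t^2/2}\phi$. □

Parts (a) and (b) also hold for $d=0$, by the same argument with $X'=X$.

The next lemma shows that the gradient is stable under a complex perturbation whose coordinates are only logarithmically small. The use of hypercontractivity on partial derivatives goes back to Kahn et al. (1988).

**Lemma A.3.** *Let $B$ be given by (4), with $\|d\|_*\le1/2$, and put $\rho_0=\{\log(ep/\varepsilon)\}^{-1/2}$. Let $x,y,q\in\mathbb R^p$ satisfy $\|y\|,\|q\|\le R$ and $q\ge0$. Put $z=x+iy$, and let $0\le\vartheta\le1$. With $C=C(\kappa,R)$,*

$$|\partial_jB(z)|\le C\,\partial_jB(x), \tag{A.6}$$

$$\mathbb E|\partial_jB(z+\vartheta\rho_0\xi/2)-\partial_jB(z)|\le C\vartheta\{\partial_jB(x)+\varepsilon/p\}, \tag{A.7}$$

$$q^\top\nabla B(x)\le C\{B(x+q)-B(x-q)\}. \tag{A.8}$$

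**Proof.** Write $\langle u,v\rangle=u^\top\Psi^{-1}v$, without complex conjugation, and note that $\Psi\succeq\frac34\Sigma$. Let

$$f(X')=\partial_j\tau(X'+x)\,e^{i\langle y,X'\rangle},\qquad m=\mathbb E|f|=\partial_jB(x),$$

and let $H$ be the transform (4) of $f$. Expanding the exponent gives

$$\partial_jB(z+\zeta)=e^{\langle y,y\rangle/2-i\langle y,\zeta\rangle}H(\zeta). \tag{A.9}$$

Since $|H(0)|\le m$, this proves (A.6).

We have $|T_{1/2}f|\le T_{1/2}|f|$. The right side has mean $m$. It is also bounded by $C$, by integration by parts and $|\tau|\le1$. Hence (A.2) gives

$$\|T_{\rho_0/2}f\|_{L^2}\le\|T_{1/2}f\|_{L^{1+\rho_0^2}}\le Cm^{1/(1+\rho_0^2)}\le Ce\,(m+\varepsilon/p).$$

The last step uses $(p/\varepsilon)^{\rho_0^2}\le e$. For $\zeta=\vartheta\rho_0\xi/2$, identity (A.3) now yields

$$\{\mathbb E|H(\zeta)-H(0)|^2\}^{1/2}\le\vartheta\|T_{\rho_0/2}f\|_{L^2}\le C\vartheta(m+\varepsilon/p).$$

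Also $\mathbb E|e^{-i\langle y,\zeta\rangle}-1|^2=e^{\vartheta^2\rho_0^2\langle y,y\rangle/4}-1\le C\vartheta^2$. These two bounds, (A.9) and the Cauchy–Schwarz inequality prove (A.7).

Finally,

$$t\mapsto e^{t^2\langle q,q\rangle/2}\,q^\top\nabla B(x+tq)=\mathbb E\big[q^\top\nabla\tau(X'+x)\,e^{t\langle q,X'\rangle}\big]$$

is convex. Its value at zero is at most its average over $[-1,1]$, which gives (A.8). □

## Appendix B. Proofs

### B.1. Proof of Theorem 1

It suffices to obtain error $\eta A_r^*+C\varepsilon$ with $C=C(\kappa,r,\eta)$, and then run the procedure with $\varepsilon/C$. Take $s=\sqrt\eta/(3\kappa)$, so that $\mathbb E(1-\chi_d)\le\kappa^2s^2\le\eta$. Fix a grid value $\Lambda$ with

$$A_r^*+\varepsilon\le\Lambda\le2(A_r^*+\varepsilon).$$

*Part 1: the screening index.* Let $d$ be the output of Step 1 and $b=b(d)$. By Lemma A.1 and Markov's inequality, polynomially many observations and operations ensure, with probability at least $0.98$, that

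$$s\|b\|-d^\top b\le s\varepsilon^4/(2p^{3/2}).$$

We condition on this event.

Suppose first that $\|b\|\le\varepsilon^2/\sqrt p$. By (A.1), $\mathbb E|\tau(X')-B(0)|\le(\pi/2)\sqrt p\,\|b\|\le C\varepsilon^2$. The likelihood ratio of $X$ to $X'$ has bounded second moment, because $\lambda_d^2\ge3/4$. The Cauchy–Schwarz inequality gives $\mathbb E|\tau(X)-B(0)|\le C\varepsilon$. A constant rule is then within $C\varepsilon$ of every rule, and only the validation in Part 5 is needed.

Otherwise put $u=b/\|b\|\ge0$. Then

$$\|d-su\|^2\le2s(s\|b\|-d^\top b)/\|b\|\le s^2\varepsilon^2/p.$$

It follows that $u\le q$, $\|q-u\|\le2\varepsilon$ and $\|q\|\le3$. Lemma A.2 applies to $su$. Replacing $su$ by $d$ changes the functions $\chi$ and $\operatorname{sign}Z$ by at most $C\varepsilon$ in $L^1$.

Write $A'(h)=\mathbb E\{\tau(X')h(X')\}$, and let $A'_*$ be its supremum over $r$-index rules. Since $\mathbb E(\tau\chi_dh)=\lambda_dA'(h)$, Lemma A.2(c) gives, for every $r$-index rule $h$,

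$$A_r^*-A\{\chi_dh+(1-\chi_d)\operatorname{sign}Z_d\}\le A'_*-A'(h)+\tfrac\eta2A_r^*+C\varepsilon. \tag{B.1}$$

It remains to show that Step 3 finds an $h$ with $A'(h)\ge A'_*-\eta\Lambda/4$.

By Pinsker's inequality, $\mathcal N(tq,\Psi)$ is within total variation $C_t\varepsilon$ of $\mathcal N(tu,\Sigma-s^2uu^\top)$. Lemma A.2(d) therefore gives $|B(tq)|\le C_t\Lambda$ for each real $t$. As $B$ is nondecreasing on $\mathbb R^p$, (A.8) implies

$$q^\top\nabla B(x)\le C_t\Lambda\qquad\text{whenever }|x|\le tq. \tag{B.2}$$

Here $C_t$ depends only on $t$, $\kappa$ and $\eta$. Since $\|b\|=u^\top b\le q^\top\nabla B(0)$, we also have

$$|B(0)|\le C\Lambda,\qquad 0\le\nabla B(0)=b\le C\Lambda q. \tag{B.3}$$

*Part 2: finitely many links.* Let $\mathcal G$ be the closure in $L^1\{\mathcal N(0,I_r)\}$ of the bounded smooth functions with $|\mathbb Eg|+\mathbb E\|\nabla g\|\le1$. We claim that $\mathcal G$ is compact. By (A.1), $\mathbb E|g|\le C$ on $\mathcal G$. Integration by parts gives

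$$\mathbb E\{|g(G)|\,G_l\tanh G_l\}\le\mathbb E|\partial_lg|+\mathbb E|g|.$$

Thus $\mathbb E\{|g(G)|\,\|G\|\}\le C$, and the tails are uniformly small. The Rellich–Kondrachov theorem gives compactness on each ball, which proves the claim.

Take a finite $\theta_0$-net of $\mathcal G$. For each member $g$, choose a trigonometric polynomial $\psi$ with values in $[-1,1]$ and $\mathbb E(g\psi)\ge\mathbb E|g|-\theta_0$. A Fejér mean of $\operatorname{sign}g$ on a large cube will do. These polynomials form $\mathcal H$, which depends only on $r$ and $\theta_0$.

If $V^\top\Psi^{-1}V=I_r$, let $g_V$ be the regression of $\tau(X')$ on $V^\top\Psi^{-1}X'$. Its mean is $B(0)$, and $\mathbb E\|\nabla g_V\|\le\sum_{j,l}|V_{jl}|b_j$. By (B.3), and smoothing if necessary, $g_V\in C\Lambda\mathcal G$. Also $A'_*=\sup_V\mathbb E|g_V|$. For small enough $\theta_0$ there is therefore a $\psi\in\mathcal H$ such that $F=F_\psi$ satisfies

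$$\max_{\mathcal E}F\ge A'_*-\eta\Lambda/8. \tag{B.4}$$

Fix this $\psi$.

*Part 3: one gradient determines a near optimum.* For real $M$ with $\|M\|_F^2\le r$, formulas (5), (A.6) and (B.3) give $|\partial F/\partial M_{jl}|\le C_0\Lambda q_j$. The constant $C_0$ depends on $\mathcal H$, but not on $L$ or $\theta$. On this ball, which contains $\mathcal E$ and $\mathcal K$,

$$|F(M)-F(M')|\le C_0\Lambda\|M-M'\|_q\le3\sqrt r\,C_0\Lambda\|M-M'\|_F. \tag{B.5}$$

Given $V\in\mathcal E$, clip each $V_{jl}$ to $[-Lq_j,Lq_j]$. The resulting $M$ satisfies $q_j|V_{jl}-M_{jl}|\le V_{jl}^2/L$, so $M\in\mathcal K$. Hence $\max_{\mathcal K}F\ge\max_{\mathcal E}F-C_0\Lambda r/L$.

Let $M^*$ maximize $F(M)-\theta\Lambda\|M\|_F^2/2$ over $\mathcal K$. Then $F(M^*)\ge\max_{\mathcal K}F-\theta\Lambda r/2$. The first-order condition for $M^*$ is

$$M^*=\Pi\{\nabla F(M^*)/(\theta\Lambda)\}.$$

Suppose that a real matrix $Q$ satisfies

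$$\|Q-\nabla F(M^*)\|_q\le\theta^3\Lambda/(2L), \tag{B.6}$$

and put $M=\Pi\{Q/(\theta\Lambda)\}$. Projections onto convex sets are firmly nonexpansive, and $|M_{jl}-M^*_{jl}|\le2Lq_j$. Therefore

$$\|M-M^*\|_F^2\le\frac{\operatorname{tr}[\{Q-\nabla F(M^*)\}^\top(M-M^*)]}{\theta\Lambda}\le\theta^2.$$

By (B.5), any $V\in\mathcal E$ with $\|M-V\|_q\le r/L$ has

$$F(V)\ge\max_{\mathcal E}F-\Lambda\{2C_0r/L+\theta r/2+3\sqrt r\,C_0\theta\}.$$

Fix $L$ and $\theta$ so that the term in braces is at most $\eta/8$. By (B.4), condition (B.6) then implies $A'(h_{\psi,V})\ge A'_*-\eta\Lambda/4$.

*Part 4: guessing the gradient.* Let $\Omega\ge1$ bound the norms of the frequencies in $\mathcal H$. Put $\rho=\vartheta\rho_0/(4\Omega)$, with $0<\vartheta\le1$ to be chosen. We first study the point $\tilde M=M^*+\rho\,\Xi$, which the procedure cannot draw.

For complex $t$ with $|t|\le2$, the entries of $\nabla F(t\tilde M)$ are fixed linear combinations of

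$$\partial_jB(itM^*\omega+it\rho\,\Xi\omega).$$

The real and imaginary parts of $itM^*\omega$ are bounded in absolute value by $2\sqrt r\,\Omega Lq$. The vector $it\rho\,\Xi\omega$ is distributed as $|t|\rho\|\omega\|\xi$, and $|t|\rho\|\omega\|\le\vartheta\rho_0/2$.

Multiply (A.6) and (A.7) by $q_j$ and sum over $j$. Using (B.2) and $\sum_jq_j\varepsilon/p\le3\Lambda$, we obtain

$$\sup_{|t|=2}\mathbb E\|\nabla F(t\tilde M)\|_q\le C_1\Lambda,\qquad \mathbb E\|\nabla F(\tilde M)-\nabla F(M^*)\|_q\le C_1\vartheta\Lambda.$$

The constant $C_1$ does not depend on $\vartheta$, $k$, $p$ or $\varepsilon$.

Let $P$ be the Taylor polynomial of degree $k$ of $\nabla F$ at zero. Cauchy's formula in $t$ on the circle $|t|=2$ gives

$$\mathbb E\|P(\tilde M)-\nabla F(\tilde M)\|_q\le C_12^{-k}\Lambda.$$

The polynomial $P$ has $O(p^{k+1})$ coefficients. From $n$ retained observations, each is estimated with mean absolute error $O(n^{-1/2})$. Each monomial in $\tilde M$ has bounded mean modulus. Consequently

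$$\mathbb E\|\hat P_\psi(\tilde M)-\nabla F(M^*)\|_q\le C_1(\vartheta+2^{-k})\Lambda+C_2\,p^{k+1}/\sqrt n,$$

where $C_2$ may depend on $k$. Choose constants $\vartheta$ and $k$, and then $n$, to make this at most $\theta^3\Lambda/(400L)$. Because $\Lambda\ge\varepsilon$, it is enough to take $n=Cp^{2k+2}/\varepsilon^2$. With probability at least $0.99$, this many are retained out of $2n$ observations.

Let $\mathcal S$ be the set of complex matrices $M$ for which $Q=\operatorname{Re}\hat P_\psi(M)$ satisfies (B.6). Two applications of Markov's inequality show that, with probability at least $0.99$ over the data,

$$\Pr\nolimits_\Xi(M^*+\rho\,\Xi\in\mathcal S)\ge1/2.$$

We now remove the shift, as in the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). The likelihood ratio of $M^*+\rho\,\Xi$ to $\rho\,\Xi$ has second moment

$$\exp\{2\operatorname{tr}(M^{*\top}\Psi^{-1}M^*)/\rho^2\}\le\exp(C/\rho_0^2)=(ep/\varepsilon)^C.$$

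The Cauchy–Schwarz inequality gives

$$\Pr\nolimits_\Xi(\rho\,\Xi\in\mathcal S)\ge\tfrac14(ep/\varepsilon)^{-C}.$$

With $N=\lceil20(ep/\varepsilon)^C\rceil$, some repetition of (7) satisfies (B.6) with probability at least $0.99$.

*Part 5: validation.* By Part 3 and (B.1), the list then contains a rule with advantage at least

$$A_r^*-\eta\Lambda/4-\eta A_r^*/2-C\varepsilon\ge(1-\eta)A_r^*-C'\varepsilon.$$

The list has polynomial length. By Hoeffding's inequality, $O\{\varepsilon^{-2}\log(p/\varepsilon)\}$ further observations estimate all its advantages within $\varepsilon$, with probability at least $0.99$. The failure probabilities sum to less than $0.1$. Since $k$ and $\mathcal H$ depend only on $\kappa$, $r$ and $\eta$, every step has cost polynomial in $p/\varepsilon$. □

### B.2. Proof of Theorem 2

For $d\ge0$ with $\|d\|\le s$, put $\delta(d)=s\|b(d)\|-d^\top b(d)$ and $a=A_{\Sigma^{-1}d}$. Lemma A.2(a) gives $\|b(d)\|\le2\kappa\{a+\delta(d)\}$. Lemma A.2(b) then gives

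$$A_r^*\le(3+\pi\kappa\sqrt r)\{a+\delta(d)\}. \tag{B.7}$$

(a) If $\tau$ is almost surely constant, every index attains $A_r^*$. Otherwise $b(d)$ is nonnegative and nonzero. Stationarity forces $d=s\,b(d)/\|b(d)\|\ge0$ and $\delta(d)=0$, so (B.7) applies.

(b) Apply Lemma A.1(b) to half of the sample, on the nonnegative part of the ball. This gives $\hat d\ge0$ with $\mathbb E\delta(\hat d)\le C\sqrt{p/n}$. By Lemma A.2, the best rule based on $Z_{\hat d}$ is a threshold rule, possibly constant. Choose the threshold to maximize the empirical advantage on the other half. Thresholds form a class of VC dimension one, so the expected loss is $O(n^{-1/2})$. Now take expectations in (B.7). □

### B.3. Proof of Theorem 3

Integration by parts gives $\beta=b(0)\ge0$. Put $\sigma=(\beta^\top\Sigma\beta)^{1/2}$, $d=\Sigma\beta/(2\sigma)$, $a=A_\beta$ and $b=b(d)$. Then $d\ge0$ and $\|d\|_*=1/2$.

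The density of $X'$ is at most $\lambda_d^{-1}$ times that of $X$, so $0\le b\le\beta/\lambda_d$. Since $\Sigma$ has nonnegative entries, $\beta\le\kappa^2\Sigma\beta$. By Lemma A.2(a),

$$\|b\|^2\le\lambda_d^{-1}\kappa^2\,b^\top\Sigma\beta=2\lambda_d^{-1}\kappa^2\sigma\,d^\top b\le3\kappa^2\sigma a.$$

With $g$ and $Z$ as in Lemma A.2, we have $\sigma=\mathbb E\{g(Z)Z\}$ and $|g|\le1$. Thus $a>0$, and $\sigma\le ta+2\phi(t)$ for every $t>0$. Taking $t^2=2\log(e/a)$ gives $\sigma\le3a\{\log(e/a)\}^{1/2}$. Hence $\|b\|\le3\kappa a\{\log(e/a)\}^{1/4}$, and Lemma A.2(b) proves the upper bound.

For sharpness, let $t\to\infty$ in (9). Then $A_\beta\to0$, and $\sqrt t$ has the order of $\{\log(1/\delta)\}^{1/4}$. The function $x\{\log(e/x)\}^{1/4}$ increases on $(0,1]$. So (9) gives $A_1^*\ge cA_\beta\{\log(e/A_\beta)\}^{1/4}$ for an absolute constant $c>0$. □
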